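\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[top=20mm,bottom=27mm,left=30mm,right=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On the priors that maximize information under quasi-posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
The reference prior of a quasi-posterior, such as the robust $\gamma$-posterior, is taken to be $\det(J)^{1/2}$, where $J$ is the expected Hessian of the loss. This formula comes from letting the sample size grow first and maximizing the expected information afterwards. This paper determines what happens when one maximizes first. For ordinary posteriors the two orders are known to agree. For quasi-posteriors on a compact parameter space, we prove that the maximizing priors converge to
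\[
\pi_*\propto\det(J)^{1/2}\exp\{\kappa(J^{-1/2}IJ^{-1/2})\},
\]
where $I$ is the covariance of the gradient of the loss and $\kappa\ge0$ is a function that does not depend on the model. The correction vanishes when the quasi-posterior is calibrated or slightly too narrow. It is positive as soon as the quasi-posterior is too wide in some direction, and for very narrow quasi-posteriors it grows like the value of a Rochet--Chon\'e screening problem. For the $\gamma$-posterior, $\pi_*$ differs from the usual reference prior even in the normal model, but it is unaffected by any proportion of sufficiently remote outliers. For a normal mean we find the sharp distance, of order $\sqrt{\log n}$, below which the maximizers collapse to a point mass.
\end{abstract}

\section{Introduction}
\label{intro}

Bayesian estimation can be protected from outliers by replacing the log-likelihood with the empirical version of a robust divergence. The result is a quasi-posterior distribution in the sense of \citet{bissiri}. \citet{ghosh} built one from the density power divergence, and \citet{nh20} built the $\gamma$-posterior from the $\gamma$-divergence of \citet{jones} and \citet{fujisawa}. The latter divergence tolerates a large proportion of outliers, provided that they lie in the tail of the model.

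A default prior for such a procedure can be sought, following \citet{bernardo}, by making the expected Kullback--Leibler (KL) divergence between posterior and prior as large as possible. \citet{giummole} carried this out for calibrated scoring rules. \citet{nh21} adopted the resulting formula $\pi_R\propto\det(J)^{1/2}$ for the uncalibrated $\gamma$-posterior. They showed that remote outliers in proportion $\ep$ approximately multiply $J$ by $1-\ep$, so that $\pi_R$ can be used without knowing $\ep$.

In this derivation the prior is held fixed while the sample size $n$ increases, and the limiting expression is then maximized. One may instead maximize at each $n$. For ordinary posteriors the exact maximizers are typically discrete \citep{berger,abbott}, but nothing changes in the limit: \citet{clarke} proved that the Jeffreys prior attains the maximum up to $o(1)$, and \citet{scholl} proved that the maximizers converge to it. It is therefore natural to ask whether the priors that actually maximize the information of the $\gamma$-posterior converge to $\pi_R$, and whether they ignore the contamination. We know of no earlier treatment of this question. Work on generalized reference priors such as \citet{vanb} changes the divergence but keeps the ordinary posterior, and \citet{barlas} maximize a related information gain of Gibbs posteriors over designs, with the prior fixed.

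The present study extends the theorems of Clarke--Barron and Scholl to quasi-posteriors, and finds that their conclusions change. When the information identity $I=J$ fails, a prior may gain information by varying on the scale $n^{-1/2}$. The attainable gain depends on the parameter, and it alters the weak limit of the maximizers. The answer to the first half of the question is thus negative in general. The answer to the second half is positive, provided that the outliers recede fast enough.

Section \ref{sec:setting} gives the setting and recalls the known results. In Section \ref{sec:main} we find the limit of the maximizers, study the correction $\kappa$, and treat contamination. Section \ref{sec:examples} applies the results to discrete and normal models. Three technical lemmas are proved in the Appendix.

\section{Expected information of a quasi-posterior}
\label{sec:setting}

\subsection{Framework}

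Let $\Theta\subset\R^p$ be compact and convex with nonempty interior. Given $\theta\in\Theta$, the observations $X_1,\dots,X_n$ have a law which may depend on $n$, with expectation $\E_{n,\theta}$. For a function $q(x;\vartheta)$ continuous in $\vartheta$, the quasi-posterior of a prior $\pi$ is
\[
\pi(\dd\vartheta\mid X_1,\dots,X_n)\propto e^{L_n(\vartheta)}\pi(\dd\vartheta),\qquad L_n(\vartheta)=\sum_{i=1}^nq(X_i;\vartheta).
\]
For a model $\{f_\vartheta\}$ and $\gamma>0$, the $\gamma$-posterior corresponds to
\begin{equation}\label{qgamma}
q(x;\vartheta)=\frac1\gamma\left(\frac{f_\vartheta(x)}{\|f_\vartheta\|_{1+\gamma}}\right)^{\gamma}.
\end{equation}
The expected information and its maximal value are
\[
H_n(\pi)=\int_\Theta\E_{n,\theta}\,\KL\bigl(\pi(\cdot\mid X_1,\dots,X_n)\,\|\,\pi\bigr)\,\pi(\dd\theta),\qquad H_n^*=\sup_\pi H_n(\pi),
\]
where the supremum is over all probability measures on $\Theta$. We call $(\pi_n)$ a \emph{maximizing sequence} if $H_n^*-H_n(\pi_n)\to0$. Any sequence of exact maximizers is of this kind.

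\subsection{Assumptions and previous works}

For $\theta$ and $\theta+h/\sqrt n$ in $\Theta$, put $\ell_{n,\theta}(h)=L_n(\theta+h/\sqrt n)-L_n(\theta)$. We take measurability in $\theta$ for granted and assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} There are constants $c_1,c_2>0$ and random variables $\xi_{n,\theta}\ge0$ with $\sup_{n,\theta}\E_{n,\theta}\xi_{n,\theta}^4<\infty$ such that $\ell=\ell_{n,\theta}$ and $\xi=\xi_{n,\theta}$ satisfy
\begin{equation}\label{env}
-\xi|h|-c_2|h|^2\le\ell(h)\le\xi|h|-c_1|h|^2 .
\end{equation}
\item\label{a2} There are continuous positive definite matrices $I(\theta)$ and $J(\theta)$ with the following property. Whenever $\theta_n\to\theta$ and the data are generated under $\theta_n$,
\[
\ell_{n,\theta_n}(h)=h^\top\Delta_n-\tfrac12h^\top J(\theta)h+o_p(1)
\]
uniformly on bounded sets of $h$, where $\Delta_n$ converges in law to $N(0,I(\theta))$.
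\end{enumerate}
These conditions are verified for the $\gamma$-posterior in Section \ref{sec:robust}. We write
\[
S(\theta)=J(\theta)^{-1/2}I(\theta)J(\theta)^{-1/2},\qquad c_p=\frac p2\log(2\pi e).
\]
The matrix $S$ compares the sampling covariance $J^{-1}IJ^{-1}$ with the quasi-posterior covariance $J^{-1}$. An eigenvalue below one marks a direction in which the quasi-posterior is too wide, and an eigenvalue above one marks a direction in which it is too narrow.

For the ordinary posterior of a regular model, $I=J$ is the Fisher information. In that case \citet{clarke} showed that
\[
H_n^*=\frac p2\log n-c_p+\log\int_\Theta\det(J)^{1/2}\dd\theta+o(1),
\]
and \citet{scholl} deduced the weak convergence of the maximizers. Their arguments use that $H_n$ is a mutual information, and hence a Bayes risk under logarithmic loss. This interpretation is lost for a quasi-posterior, and our proofs do not use their results.

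\section{Main results}
\label{sec:main}

We first identify $H_n^*$ and the limit of maximizing sequences in terms of a function $\kappa$ (Theorem \ref{thm:limit}). We then describe $\kappa$ (Theorems \ref{thm:window} and \ref{thm:growth}) and determine the effect of outliers (Theorems \ref{thm:robust} and \ref{thm:threshold}). The letter $C$ denotes constants that may change from line to line.

\subsection{The limit of maximizing priors}

Let $\cM$ be the set of Borel measures $\mu$ on $\R^p$ which, for some positive integer $N$, are invariant under $N\Z^p$ and satisfy $\mu([0,N)^p)=N^p$. Let $\av{\cdot}$ denote the Lebesgue average of a periodic function, $\phi_S$ the density of $N(0,S)$, and $\partial_j$ the $j$th partial derivative. For $\mu\in\cM$, put $u=\mu*\phi_{\Id}$ and $v=\mu*\phi_S$, and define
\begin{equation}\label{kappa}
F_S(\mu)=-\av{v\left(\log u+\frac{\sum_j\partial_j^2u}{2u}\right)},\qquad \kappa(S)=\sup_{\mu\in\cM}F_S(\mu).
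\end{equation}
Lebesgue measure gives $F_S=0$, so that $\kappa\ge0$.

\begin{thm}\label{thm:limit}
The function $\kappa$ is finite and continuous, and depends only on the eigenvalues of its argument. Under {\rm\ref{a1}} and {\rm\ref{a2}}, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\displaystyle H_n^*=\frac p2\log n-c_p+\log\int_\Theta\det(J(\theta))^{1/2}e^{\kappa(S(\theta))}\dd\theta+o(1)$.
\item Every maximizing sequence converges weakly to the prior with density
\[
\pi_*(\theta)\propto\det(J(\theta))^{1/2}e^{\kappa(S(\theta))}.
\]
\item For a fixed continuous positive density $\pi$,
\[
H_n(\pi)=\frac p2\log n-c_p+\int_\Theta\pi\log\frac{\det(J)^{1/2}}{\pi}\,\dd\theta+o(1).
\]
\end{enumerate}
In particular, $\pi_R\propto\det(J)^{1/2}$ satisfies
\begin{equation}\label{gap}
H_n^*-H_n(\pi_R)\to\log\int_\Theta e^{\kappa(S(\theta))}\pi_R(\theta)\,\dd\theta .
\end{equation}
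\end{thm}

Part (iii) is the familiar expansion that leads to $\pi_R$, and is included for comparison. For (i) and (ii) we cut the rescaled parameter space into large blocks, as in the construction of thermodynamic limits \citep{ruelle}. The difficulty is to control the interaction between blocks uniformly over all priors.

Let $\mu$ be a probability measure on $\R^p$ or an element of $\cM$. In the first case put $\bar\mu=\mu$. In the second, let $\bar\mu$ be the normalized restriction of $\mu$ to a period cube with integer vertices. Suppose that to each $x$ in the support of $\mu$ is attached a random function $\ell_x$, which satisfies \eqref{env} with a variable $\xi_x$ whenever $x+h$ is in the support. For a measure $\nu$, define
\[
k_x(\nu)=\int\ell_x(y-x)\rho(\dd y)-\log\int e^{\ell_x(y-x)}\nu(\dd y),
\]
where $\rho$ is the probability measure proportional to $e^{\ell_x(y-x)}\nu(\dd y)$. Thus $k_x(\nu)=\int\log(\dd\rho/\dd\nu)\,\dd\rho$ and $k_x(a\nu)=k_x(\nu)-\log a$. If $\mu$ is the image of $\pi$ under $\theta\mapsto\sqrt n\theta$ and $\ell_x=\ell_{n,x/\sqrt n}$, then
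\begin{equation}\label{rescale}
H_n(\pi)=\int\E k_x(\mu)\,\mu(\dd x).
\end{equation}
Let $O_x$ be the cube $z+[0,1)^p$, $z\in\Z^p$, that contains $x$, and put
\[
m_x=\mu(O_x),\qquad W_x=\frac1{m_x}\sum_{z\in\Z^p}\frac{\mu(O_x+z)}{(1+|z|)^{p+1}},\qquad V_x=1+\xi_x^2+\log W_x .
\]

\begin{lem}\label{lem:local}
Let $K=1+\int\E\xi_x^4\,\bar\mu(\dd x)$, and let $Q_x\supset O_x$ be Borel sets. With $C$ depending only on $p,c_1,c_2$, the following hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item $|k_x(\mu|_{Q_x})+\log m_x|\le CV_x$ and $\int\E V_x^2\,\bar\mu(\dd x)\le CK$. Also $\int W_x\,\bar\mu(\dd x)\le C$.
\item Let $r>0$ and let $\cB$ be the set of $x$ with $\mu\{y\notin Q_x:|y-x|<r\}>0$. Then
\[
\int\E|k_x(\mu)-k_x(\mu|_{Q_x})|\,\bar\mu(\dd x)\le C\sqrt{K\bar\mu(\cB)}+CKr^{-2}.
\]
\end{enumerate}
\end{lem}

Let $R$ be a positive integer and $r=\lceil\sqrt R\rceil$. A \emph{block} is an integer translate of $[0,R)^p$, and $\mu_Q$ denotes the normalized restriction of $\mu$ to $Q$. Taking $Q_x$ to be the block containing $x$, Lemma \ref{lem:local} gives
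\begin{equation}\label{decomp}
\int\E k_x(\mu)\,\bar\mu(\dd x)=\sum_Q\bar\mu(Q)\left\{\int\E k_x(\mu_Q)\,\mu_Q(\dd x)-\log\mu(Q)\right\}+O(KR^{-1/4})
\end{equation}
in two situations.
\begin{enumerate}[label=(D\arabic*)]
\item\label{d1} For any $\mu$, it holds for at least one of the $R^p$ integer shifts of the regular tiling by blocks. Indeed, the average of $\bar\mu(\cB)$ over these shifts is at most $2pr/R$. For $\mu$ of period $N$, we use a period cube made of $N^p$ blocks.
\item\label{d2} It holds for the separated blocks $(R+r)z+[0,R)^p$, $z\in\Z^p$, if $\mu$ is carried by them, because then $\bar\mu(\cB)=0$.
\end{enumerate}

By the \emph{Gaussian case} we mean $\ell_x(h)=h^\top\Delta-h^\top Jh/2$ with $\Delta\sim N(0,I)$ and constant positive definite $I,J$. In this case we put $G(\nu;I,J)=\int\E k_x(\nu)\,\nu(\dd x)$ for a probability measure $\nu$, and
\[
G_R(I,J)=\sup_{\nu([0,R)^p)=1}G(\nu;I,J),\qquad \Gamma(I,J)=\sup_{\mu\in\cM}\int\E k_x(\mu)\,\bar\mu(\dd x).
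\]

\begin{lem}\label{lem:gauss}
\begin{enumerate}[label={\rm(\alph*)}]
\item $\Gamma$ is finite and continuous, and $G_R-p\log R\to\Gamma$ locally uniformly as $R\to\infty$.
\item $\Gamma(S,\Id)=\kappa(S)-c_p$.
\item Assume {\rm\ref{a1}} and {\rm\ref{a2}}, and let $\ell_x=\ell_{n,x/\sqrt n}$. For fixed $R$, as $n\to\infty$,
\[
\int\E k_x(\nu)\,\nu(\dd x)=G(\nu;I(\theta),J(\theta))+o(1)
\]
uniformly over $\theta\in\Theta$, blocks $Q\ni\sqrt n\theta$, and probability measures $\nu$ on $Q\cap\sqrt n\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\Gamma(\theta)=\Gamma(I(\theta),J(\theta))$ and $T_n=\frac p2\log n+\log\int_\Theta e^{\Gamma(\theta)}\dd\theta$. Let $\eta_R$ denote positive quantities, independent of $n$ and of the prior, that tend to zero as $R\to\infty$. Terms $o(1)$ refer to $n\to\infty$ with $R$ fixed.

First, take any prior $\pi$, rescale it as in \eqref{rescale}, and choose a tiling as in \ref{d1}. For each block $Q$ that meets $\sqrt n\Theta$, choose $\theta_Q\in\Theta$ with $\sqrt n\theta_Q\in Q$, and let $w_Q\propto e^{\Gamma(\theta_Q)}$ be probability weights. From \eqref{decomp}, Lemma \ref{lem:gauss} and the convergence of Riemann sums,
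\begin{align}
H_n(\pi)&\le\sum_Q\mu(Q)\log\frac{R^pe^{\Gamma(\theta_Q)}}{\mu(Q)}+\eta_R+o(1)\notag\\
&=T_n-\sum_Q\mu(Q)\log\frac{\mu(Q)}{w_Q}+\eta_R+o(1),\label{upper}
\end{align}
uniformly in $\pi$. Hence $H_n^*\le T_n+o(1)$.

Next, consider the separated blocks of \ref{d2} that are contained in $\sqrt n\Theta$. Give them masses proportional to $e^{\Gamma(\theta_Q)}$, and within $Q$ use a law whose value of $G$ is within $1/R$ of $G_R(I(\theta_Q),J(\theta_Q))$. By \eqref{decomp} and Lemma \ref{lem:gauss}, the resulting prior has
\[
H_n\ge\log\sum_QR^pe^{\Gamma(\theta_Q)}-\eta_R-o(1)=T_n+p\log\frac R{R+r}-\eta_R-o(1).
\]
Letting $R\to\infty$, we obtain $H_n^*=T_n+o(1)$.

For a maximizing sequence, \eqref{upper} and Pinsker's inequality give $\sum_Q|\mu(Q)-w_Q|\le\sqrt{2\eta_R}+o(1)$. On the original scale the blocks have vanishing diameter, and the law with masses $w_Q$ at $\theta_Q$ converges weakly to the density proportional to $e^{\Gamma(\theta)}$. Since $R$ is arbitrary, the maximizing sequence has the same weak limit.

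To identify $\Gamma$, apply $H_n^*=T_n+o(1)$ to independent $X_i\sim N(\theta,J^{-1}IJ^{-1})$ with $q(x;\vartheta)=-(x-\vartheta)^\top J(x-\vartheta)/2$ and constant $I,J$. Multiplying data and parameter by $UJ^{1/2}$, with $U$ orthogonal, leaves $H_n^*$ unchanged. It multiplies the volume of $\Theta$ by $\det(J)^{1/2}$ and replaces $(I,J)$ with $(USU^\top,\Id)$. By Lemma \ref{lem:gauss}(b),
\[
\Gamma(I,J)=\tfrac12\log\det J+\kappa(USU^\top)-c_p .
\]
This proves (i), (ii) and the assertions about $\kappa$.

For (iii), let $\theta$ be an interior point and $x=\sqrt n\theta$. In the variable $h$, the measure $n^{p/2}\mu$ has the bounded density $\pi(\theta+h/\sqrt n)\to\pi(\theta)$. Using \ref{a2} on bounded sets and \ref{a1} for the tails, we obtain
\[
k_x(\mu)-\tfrac p2\log n\xrightarrow{p}\tfrac12\log\det J(\theta)-c_p-\log\pi(\theta),
\]
because the entropy of a normal law does not depend on its mean. By Lemma \ref{lem:local}(a), the left side is at most $CV_x+|\log(n^{p/2}m_x)|$ in absolute value. This is bounded in $L^2$ jointly in $x\sim\mu$ and the data, since $n^{p/2}m_x\le C$ and $\mu\{n^{p/2}m_x<a\}\le Ca$ for $a>0$. We may therefore integrate the limit.
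\end{proof}

\subsection{The correction term}

By \eqref{gap}, $\pi_R$ attains the maximal information up to $o(1)$ if and only if $\kappa(S(\theta))=0$ throughout $\Theta$. One might expect this to force $I=J$. In fact there is a window on one side of the identity matrix.

\begin{thm}\label{thm:window}
\begin{enumerate}[label={\rm(\roman*)}]
\item If $S$ has an eigenvalue smaller than $1$, or larger than $1+6\log2\approx5.16$, then $\kappa(S)>0$.
\item For every $p$ there is $t_*(p)>0$ such that $\kappa(S)=0$ whenever all eigenvalues of $S$ lie in $[1,1+t_*(p)]$. One may take $t_*(1)=1$.
\end{enumerate}
Thus, in a neighbourhood of $\Id$, we have $\kappa(S)=0$ if and only if $S-\Id$ is positive semidefinite.
\end{thm}

\begin{proof}
By Theorem \ref{thm:limit} we may assume that $S$ is diagonal.

(i) Let $s=S_{11}$, and let $\mu$ have density $1+\eta\cos(\omega y_1)$ with $\omega/(2\pi)$ a positive rational. Put $x=\omega^2/2$ and $c=\cos(\omega y_1)$. Then $u=1+\eta e^{-x}c$, $v=1+\eta e^{-sx}c$ and
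\[
\log u+\frac{\partial_1^2u}{2u}=(1-x)\eta e^{-x}c+\left(x-\tfrac12\right)\eta^2e^{-2x}c^2+O(\eta^3).
\]
Hence
\[
F_S(\mu)=\tfrac12\eta^2e^{-2x}\left\{(x-1)e^{(1-s)x}-x+\tfrac12\right\}+O(\eta^3).
\]
The expression in braces is positive for large $x$ if $s<1$, and for $x$ near $1/3$ if $s>1+6\log2$.

(ii) Write $S=\Id+T$ with $T=\mathrm{diag}(t_1,\dots,t_p)$ and $0\le t_j\le t_*$. Let $\mu\in\cM$ differ from Lebesgue measure. For $0\le\tau\le1$, put $v_\tau=\mu*\phi_{\Id+\tau T}$, so that $v_0=u$, $v_1=v$ and $\partial_\tau v_\tau=\frac12\sum_jt_j\partial_j^2v_\tau$. Define
\begin{align*}
\cE(\tau)&=\av{v_\tau\log v_\tau}>0,&\cI_j(\tau)&=\av{v_\tau(\partial_j\log v_\tau)^2},\\
A_j(\tau)&=\av{v_\tau(\partial_j\log u)^2},&B_j(\tau)&=\av{\partial_jv_\tau\,\partial_j\log u}\le\sqrt{A_j(\tau)\cI_j(\tau)}.
\end{align*}
Integration by parts gives $\av{v\,\partial_j^2u/u}=A_j(1)-B_j(1)$ and $\partial_\tau\av{v_\tau\log u}=-\frac12\sum_jt_jB_j$. Therefore
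\begin{equation}\label{Fid}
F_S(\mu)=-\cE(0)+\frac12\sum_j\left\{t_j\int_0^1B_j(\tau)\,\dd\tau+B_j(1)-A_j(1)\right\}.
\end{equation}
Comparing the Gaussian kernels pointwise, we also have
\begin{equation}\label{Acomp}
A_j(\tau)\le\left\{\frac{\det S}{\det(\Id+\tau T)}\right\}^{1/2}A_j(1).
\end{equation}
Lemma \ref{lem:heat} in the Appendix provides
\begin{gather}
\cE'=-\frac12\sum_jt_j\cI_j,\qquad \cI_j'\le-\frac{t_j\cI_j^2}{4\cE},\label{heat1}\\
\av{(u-v)_+^2/u}\le\sum_jt_j\cI_j(0),\qquad\av{u(\partial_j\log u)^4}\le C\cE(0).\label{heat2}
\end{gather}

Suppose first that $p=1$ and $s=1+t\in(1,2]$; for $s=1$, \eqref{Fid} gives $F_S=-\cE(0)$. We drop the index $j$. In \eqref{Fid}, substitute $\cE(0)=\cE(1)+\frac t2\int_0^1\cI$, and use $B-\cI\le A/4$ and \eqref{Acomp}. This gives
\[
F_S(\mu)\le-\cE(1)+\frac12\left\{\sqrt{A(1)\cI(1)}-\left(1-\frac{s-\sqrt s}2\right)A(1)\right\}.
\]
For $1\le s\le2$ we have $1-(s-\sqrt s)/2\ge1/\sqrt s$. Defining $z\ge0$ by $A(1)=sz^2\cI(1)$, we get
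\[
F_S(\mu)\le-\cE(1)+\tfrac12\sqrt s\,\cI(1)z(1-z).
\]
We may assume $z<1$. By \eqref{heat1}, both $\cI$ and $\cI^2/\cE$ are nonincreasing. Since $\cI(0)=A(0)\le s^{3/2}z^2\cI(1)$, it follows that
\[
s^3z^4\ge\frac{\cI(0)^2}{\cI(1)^2}\ge\frac{\cE(0)}{\cE(1)}\ge1+\frac{t\,\cI(1)}{2\cE(1)} .
\]
Hence $\cI(1)/\{2\cE(1)\}\le(s^3-1)z^4/t\le7z^4$, and
\[
F_S(\mu)\le\cE(1)\{-1+7\sqrt2\,z^5(1-z)\}\le\cE(1)\{-1+7\sqrt2\cdot5^5/6^6\}<0 .
\]

For general $p$, take $t_*\le1/2$ so small that $\det S\le4$. Put
\[
z_j=t_j\cI_j(0)/\cE(0),\qquad e_j=\av{(u-v)_+(\partial_j\log u)^2}.
\]
We have $B_j\le(A_j+\cI_j)/2$, $A_j(\tau)\le2A_j(1)$, $\cI_j(\tau)\le\cI_j(0)$ and $A_j(1)\ge\cI_j(0)-e_j$. Then \eqref{Fid} yields
\[
F_S(\mu)\le-\cE(0)+\frac14\sum_j\bigl[3t_j\cI_j(0)-\{\cI_j(0)-\cI_j(1)\}+e_j\bigr].
\]
By \eqref{heat1} and $\cE\le\cE(0)$, we have $\cI_j(1)\le\cI_j(0)/(1+z_j/4)$, and so
\[
\cI_j(0)-\cI_j(1)\ge\frac{\cE(0)z_j^2}{t_*(4+z_j)} .
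\]
By \eqref{heat2} and the Cauchy--Schwarz inequality, $\sum_je_j\le C\cE(0)(\sum_jz_j)^{1/2}\le\cE(0)(2+C\sum_jz_j)$. Thus, for a constant $K_p\ge3$ depending only on $p$,
\[
\frac{F_S(\mu)}{\cE(0)}\le-\frac12+\frac14\sum_j\left\{K_pz_j-\frac{z_j^2}{t_*(4+z_j)}\right\}.
\]
If $K_pt_*\le1/2$, a summand can be positive only when $z_j<8K_pt_*$, so each summand is at most $8K_p^2t_*$. Hence $F_S(\mu)\le0$ once $t_*\le1/(4pK_p^2)$.
\end{proof}

We next consider very narrow quasi-posteriors. For a convex function $U:\R^p\to\R$, put $\cR[U](y)=y^\top\nabla U(y)-\frac12|\nabla U(y)|^2-U(y)$, and define
\[
\Lambda(S)=\sup\{\E\,\cR[U](Y):U\text{ convex},\ U\ge0\},\qquad Y\sim N(0,S).
\]
This is the value of the monopolist's problem of \citet{rochet} with Gaussian types, whose one-dimensional version was solved by \citet{mussa}. We have $\Lambda(S)\le\mathrm{tr}(S)/2$, and $U(y)=(y_1-1)_+$ shows that $\Lambda(S)>0$. Rescaling gives $\Lambda(\beta S)=\beta\Lambda(S)$.

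\begin{thm}\label{thm:growth}
For positive definite $S$, it holds that $\kappa(\beta S)/\beta\to\Lambda(S)$ as $\beta\to\infty$. When $p=1$,
\[
\Lambda(1)=\int_0^\infty\left(y-\frac{1-\Phi(y)}{\phi(y)}\right)_+^2\phi(y)\,\dd y\approx0.206,
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
\end{thm}

The reason for the connection is that minus the logarithm of a prior mass acts as a price. The quasi-posterior selects the point with the best fit net of price, and the KL divergence records the price paid.

\begin{proof}
We work in the Gaussian case with $(I,J)=(\beta S,\Id)$ and use Lemma \ref{lem:gauss}(b).

For the upper bound, fix $\mu\in\cM$ and $x$, and define the convex function
\[
U(\Delta)=\log\left\{\frac1{m_x}\int e^{h^\top\Delta-|h|^2/2}\mu(x+\dd h)\right\}.
\]
Its gradient is the mean of $h$ under $\rho$. Jensen's inequality gives $k_x(\mu)+\log m_x\le\cR[U](\Delta)$. It also gives $U(\Delta)\ge\bar h^\top\Delta-p/2$, where $x+\bar h$ is the mean of $\mu_{O_x}$ and $|\bar h|^2\le p$. For $0<\eta<1$, the function $\hat U(\Delta)=(1-\eta)\{U(\Delta)-\bar h^\top\Delta+p/2\}$ is therefore convex and nonnegative. From $|a+\bar h|^2\ge(1-\eta)|a|^2-p/\eta$ we obtain
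\[
\cR[U]\le(1-\eta)^{-1}\cR[\hat U]+p/\eta .
\]
Moreover, $-\int\log m_x\,\dd\bar\mu\le\log\int m_x^{-1}\dd\bar\mu\le0$. Hence $\kappa(\beta S)\le\beta\Lambda(S)/(1-\eta)+p/\eta+c_p$.

For the lower bound, call a finite family $(h_i,P_i)$ a menu if the $h_i\in\R^p$ are distinct, $(h_0,P_0)=(0,0)$, and $P_i>0$ for $i\ne0$. For almost every $y$, a unique index $i(y)$ maximizes $y^\top h_i-|h_i|^2/2-P_i$. We claim that
\begin{equation}\label{menu}
\sup_{\text{menus}}\E P_{i(Y)}\ge\Lambda(S).
\end{equation}
Let $U\ge0$ be convex, and let $U_l$ be the maximum of $0$ and the tangent planes of $U$ at the first $l$ terms of a dense sequence of differentiability points. Then $U_l\to U$, and $\nabla U_l\to\nabla U$ almost everywhere. If the planes are written as $y^\top h_i-|h_i|^2/2-P_i$, then $\cR[U_l](y)$ is the value $P_i$ of the maximal plane. Deleting repetitions and the tangent planes with $P_i\le0$ leaves a menu with $P_{i(y)}\ge\cR[U_l](y)_+$ almost everywhere. Fatou's lemma proves \eqref{menu}.

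Given a menu, let $N=\lceil\beta\rceil$. Let $\mu\in\cM$ have mass $N^pe^{-\beta P_i}/\sum_le^{-\beta P_l}$ at each point of $\sqrt\beta h_i+N\Z^p$; these sets are disjoint for large $\beta$. For every $x$ and $\Delta$, the law $\rho$ is a mixture of a fixed number of discrete Gaussian laws on translates of $N\Z^p$. In each component, the mass at a lattice point $z$ steps from the mode is at most $\prod_je^{-|z_j|(|z_j|-1)/2}$. The Shannon entropy of $\rho$ is thus bounded uniformly, and
\[
k_x(\mu)\ge\beta\sum_iP_i\,\rho(\sqrt\beta h_i+N\Z^p)-p\log N-C .
\]
As $\beta\to\infty$, we have $\bar\mu(\{0\})\to1$. For $x=0$ and $\Delta=\sqrt\beta Y$, the mass of $\rho$ at $\sqrt\beta h_{i(Y)}$ tends to one almost surely, because $N/\sqrt\beta\to\infty$. Hence $\liminf\kappa(\beta S)/\beta\ge\E P_{i(Y)}$, and \eqref{menu} completes the proof of the limit.

Finally let $p=1$ and $a=(U')_+$. For $y>0$, we have $U(y)\ge\int_0^ya$ and $yU'-U'^2/2\le ya-a^2/2$. With $\psi(y)=y-\{1-\Phi(y)\}/\phi(y)$, Tonelli's theorem gives
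\[
\int_0^\infty\cR[U]\phi\le\int_0^\infty(\psi a-a^2/2)\phi\le\frac12\int_0^\infty\psi_+^2\phi .
\]
The same bound holds on the negative half-line. Since $\psi$ is increasing, the even function $U(y)=\int_0^{|y|}\psi_+$ is convex, and it attains both bounds.
\end{proof}

\begin{eg}
Let $q=\omega\log f_\vartheta$ in a correctly specified regular model satisfying \ref{a1} and \ref{a2}, where $\omega>0$ is a learning rate. Then $S=\omega\,\Id$ is constant, so the maximizers converge to the Jeffreys prior for every $\omega$. However, the Jeffreys prior itself falls short of $H_n^*$ by $\kappa(\omega\,\Id)+o(1)$. When $p=1$, this shortfall is zero for $1\le\omega\le2$, positive for every $\omega<1$, and asymptotic to $\Lambda(1)\omega$ for large $\omega$.
\end{eg}

\subsection{Robustness of maximizing priors}
\label{sec:robust}

We now take $q$ as in \eqref{qgamma}, and let the observations be independent with law $(1-\ep)f_\theta+\ep\delta_n$, where $\ep\in[0,1)$ is fixed. Put
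\[
I_0(\theta)=\E_{f_\theta}[\nabla q(X;\theta)\nabla q(X;\theta)^\top],\qquad J_0(\theta)=-\E_{f_\theta}[\nabla^2q(X;\theta)],
\]
and $S_0=J_0^{-1/2}I_0J_0^{-1/2}$. We assume the following.
\begin{enumerate}[label=(B)]
\item\label{b} On an open set $\Theta'\supset\Theta$, the map $\vartheta\mapsto f_\vartheta$ is injective and continuous in $L^1$, $\|f_\vartheta\|_{1+\gamma}$ is finite, and $q(x;\cdot)$ is three times continuously differentiable. The function $M(x)=\max_{j=1,2,3}\sup_{\vartheta\in\Theta'}|\nabla^jq(x;\vartheta)|$ is bounded, and $I_0$ and $J_0$ are positive definite on $\Theta$.
\end{enumerate}
This holds for the normal, binomial and Poisson models when $\Theta$ lies in the interior of the parameter range.

\citet{nh21} found that remote contamination multiplies $J_0$ by $1-\ep$. That fact alone does not protect $\pi_*$, since $\kappa$ is nonlinear. What protects it is that $I_0$ is multiplied by the same factor.

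\begin{thm}\label{thm:robust}
Assume {\rm\ref{b}} and $\sqrt n\int M\,\dd\delta_n\to0$. Then every maximizing sequence for the $\gamma$-posterior converges weakly to
\[
\pi_*(\theta)\propto\det(J_0(\theta))^{1/2}e^{\kappa(S_0(\theta))},
\]
which depends on neither $\ep$ nor $(\delta_n)$. Contamination changes $H_n^*$ by $\frac p2\log(1-\ep)+o(1)$.
\end{thm}

\begin{proof}
Let $D(\theta,\vartheta)=\E_{f_\theta}[q(X;\theta)-q(X;\vartheta)]$. By H\"older's inequality, $D\ge0$, with equality only at $\vartheta=\theta$. Its Hessian in $\vartheta$ at that point is $J_0(\theta)$. Taylor's formula and compactness show that $D(\theta,\vartheta)/|\vartheta-\theta|^2$ lies between two positive constants.

Put $\psi_n(\vartheta)=\int q(x;\vartheta)\delta_n(\dd x)$ and $Z_n=n^{-1/2}(\nabla L_n-\E_{n,\theta}\nabla L_n)$. With $\vartheta=\theta+h/\sqrt n$ and $\xi^0=\sup_\Theta|Z_n|$, we have
\begin{equation}\label{split}
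\bigl|\ell_{n,\theta}(h)+n(1-\ep)D(\theta,\vartheta)-n\ep\{\psi_n(\vartheta)-\psi_n(\theta)\}\bigr|\le\xi^0|h| .
\end{equation}
For an even integer $l>\max(p,3)$, Sobolev's inequality gives $(\xi^0)^l\le C\int_\Theta(|Z_n|^l+|\nabla Z_n|^l)$. The right side has uniformly bounded expectation, since $Z_n$ and $\nabla Z_n$ are normalized sums of bounded independent centred variables. Thus \ref{a1} holds with $\xi=\xi^0+\sqrt n\int M\dd\delta_n$.

Let $\theta_n\to\theta$ and $\Delta_n=n^{-1/2}\nabla L_n(\theta_n)$. Since $\E_{f_\theta}\nabla q(X;\theta)=0$ for all $\theta$, the mean of $\Delta_n$ tends to zero and its covariance tends to $(1-\ep)I_0(\theta)$. The Lindeberg theorem applies. Also $n^{-1}\nabla^2L_n(\theta_n)\to-(1-\ep)J_0(\theta)$ in probability, and the Taylor remainder of $\ell_{n,\theta_n}$ is $O(|h|^3/\sqrt n)$. Hence \ref{a2} holds with $I=(1-\ep)I_0$ and $J=(1-\ep)J_0$, so that $S=S_0$. The result follows from Theorem \ref{thm:limit}.
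\end{proof}

The tail condition of \citet{nh21} asks that $\int f_\theta^{\gamma_0}\dd\delta_n$ be small for a suitable $\gamma_0>0$, without reference to $n$. For maximizing priors the rate in Theorem \ref{thm:robust} is needed. We show this for the type of contamination used in their simulations.

\begin{thm}\label{thm:threshold}
Let $f_\theta=N(\theta,1)$, $\Theta=[0,1]$, $0<\ep<1$ and $\delta_n=N(d_n,1)$, where $d_n\to\infty$ and $d_n^2/\log n\to\chi\in[0,\infty]$. Put $\chi_0=(1+\gamma)/\gamma$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\chi>\chi_0$, every maximizing sequence converges weakly to the uniform distribution.
\item If $\chi<\chi_0$, then $H_n^*=n^{1-\chi/\chi_0+o(1)}$, and every maximizing sequence converges weakly to the point mass at $1$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\Theta'=(-1,2)$. A Gaussian integral gives $\int M\dd\delta_n\le\exp\{-d_n^2/(2\chi_0)+O(d_n)\}$. As $I_0$ and $J_0$ are constant, (i) follows from Theorem \ref{thm:robust}.

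For (ii), note that $\psi_n(\vartheta)$ is a fixed positive multiple of $\exp\{-(d_n-\vartheta)^2/(2\chi_0)\}$. Put $b_n(\theta)=\ep\sqrt n\,\psi_n'(\theta)$ and $b=b_n(1)$. For large $n$, the function $b_n$ is positive and increasing on $[0,1]$, and
\[
b^2=n^{1-\chi/\chi_0+o(1)},\qquad d_nb/\sqrt n\to0,\qquad b_n(1-\eta)=o(b)\quad(0<\eta<1).
\]
Since $\psi_n''\to0$ uniformly on $[0,1]$, \eqref{split} gives constants $c_1,c_2>0$ such that, for large $n$,
\[
-\xi^0|h|-c_2h^2\le\ell_{n,\theta}(h)-b_n(\theta)h\le\xi^0|h|-c_1h^2 .
\]
Thus Lemma \ref{lem:local} applies with $\xi=\xi^0+b_n(\theta)$ and $K=O(b^4)$. Because $-\int\log m_x\,\dd\mu\le\log(\sqrt n+1)$, part (a) gives $H_n^*=O(b^2)$.

For a lower bound, let $h=b/(4c_2)$ and $\theta_0=1-h/\sqrt n$. Then $b_n(\theta_0)/b\to1$, so that $\ell_{n,\theta_0}(h)\ge bh/2$ with probability tending to one under $\theta_0$. Give mass $e^{-bh/4}$ to $1$ and the remaining mass to $\theta_0$. Under $\theta_0$, the quasi-posterior mass $w$ at $1$ tends to one in probability, and the KL divergence is at least $wbh/4-\log2$. Hence $H_n^*\ge(1-o(1))b^2/(16c_2)$.

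Now let $\pi$ be any prior, rescaled to $\mu$, and let $0<\eta<1/2$. Put $Q=[(1-2\eta)\sqrt n,\infty)$. Take $Q_x=Q$ for $x\ge(1-\eta)\sqrt n$ and $Q_x=\R$ otherwise. With $r=\eta\sqrt n$, the set $\cB$ in Lemma \ref{lem:local}(b) is empty. Replacing $k_x(\mu)$ by $k_x(\mu|_{Q_x})$ in \eqref{rescale} therefore costs $O(b^4/n)=o(b^2)$. By Lemma \ref{lem:local}(a), the points $x<(1-\eta)\sqrt n$ contribute at most $C\log n+Cb_n(1-\eta)^2=o(b^2)$. Since $k_x(\mu_Q)\ge0$, the other points contribute at most $\mu(Q)\{H_n^*-\log\mu(Q)\}$. Consequently,
\[
H_n(\pi)\le\pi([1-2\eta,1])H_n^*+o(b^2)
\]
uniformly in $\pi$. A maximizing sequence must then satisfy $\pi_n([1-2\eta,1])\to1$.
\end{proof}

\section{Examples for the $\gamma$-posterior}
\label{sec:examples}

Put $w=(f_\theta/\|f_\theta\|_{1+\gamma})^\gamma$ and $\zeta=\nabla\log f_\theta-\nabla\log\|f_\theta\|_{1+\gamma}$, so that $\nabla q=w\zeta$. Suppose that \ref{b} holds, that the support does not depend on $\theta$, and that the identity $\E_{f_\theta}[w\zeta]=0$ can be differentiated under the integral sign. Then
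\begin{equation}\label{IJ}
J_0=\E_{f_\theta}[w\,\zeta\zeta^\top],\qquad I_0=\E_{f_\theta}[w^2\zeta\zeta^\top].
\end{equation}

\begin{eg}[Discrete models]
If $f_\theta$ is a probability mass function with at least two support points, then $0<w<1$ on the support. By \eqref{IJ}, $J_0-I_0$ is positive definite, so all eigenvalues of $S_0$ are below one. Theorem \ref{thm:window}(i) shows that the limit in \eqref{gap} is positive. Thus $\pi_R$ fails to attain the maximal information in every such model and for every $\gamma>0$, even without outliers.
\end{eg}

\begin{eg}[Normal model]
For $N(\theta_1,\sigma^2)$, put $z=(x-\theta_1)/\sigma$. Then
\[
w=\left(\frac{1+\gamma}{2\pi\sigma^2}\right)^{\gamma/\{2(1+\gamma)\}}e^{-\gamma z^2/2},\qquad\zeta=\frac1\sigma\left(z,\ z^2-\frac1{1+\gamma}\right)^\top .
\]
From \eqref{IJ} we obtain $S_0=\sigma^{-\gamma/(1+\gamma)}\,\mathrm{diag}(s_1,s_2)$, where
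\[
s_1=\left(\frac{1+\gamma}{2\pi}\right)^{\gamma/\{2(1+\gamma)\}}\left(\frac{1+\gamma}{1+2\gamma}\right)^{3/2},\qquad s_2=\frac{2+4\gamma+3\gamma^2}{2+6\gamma+4\gamma^2}\,s_1 .
\]
On each $\Theta$, the maximizers therefore converge to the normalized restriction of
\[
\pi_*(\theta_1,\sigma)\propto\sigma^{-3+1/(1+\gamma)}\exp\left\{\kappa\left(\sigma^{-\gamma/(1+\gamma)}\,\mathrm{diag}(s_1,s_2)\right)\right\}.
\]
The first factor is the reference prior of \citet{nh21}. By Theorem \ref{thm:growth}, the exponent in the second factor is asymptotic to a positive multiple of $\sigma^{-\gamma/(1+\gamma)}$ as $\sigma\to0$. Hence $\pi_*$ is not a power of $\sigma$ for any $\gamma>0$.

If the mean is known and $\gamma=1$, then $S_0=(\sigma_0/\sigma)^{1/2}$ with $\sigma_0=1/(6\sqrt\pi)$. By Theorem \ref{thm:window}, the correction $\kappa(S_0)$ is zero for $\sigma_0/4\le\sigma\le\sigma_0$, and positive both for $\sigma>\sigma_0$ and for $\sigma<\sigma_0/27$. Unlike $\pi_R$, the prior $\pi_*$ thus depends on the unit in which the data are measured.
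\end{eg}

\section{Concluding remarks}

We determined the maximal expected information of a regular quasi-posterior up to $o(1)$, together with the limit of the priors that attain it. The usual reference prior is asymptotically best among fixed continuous positive densities, but it is best among all priors only when $\kappa(S(\theta))$ vanishes on $\Theta$. The additional information comes from the fine structure of the maximizers, and by Theorem \ref{thm:limit}(iii) it is lost if $\pi_*$ is used as a fixed prior. We therefore regard the results mainly as an argument for calibration. If the loss is adjusted so that \ref{a1} and \ref{a2} hold with $I=J$, which is the aim of the adjustment in \citet{giummole}, the two definitions of the reference prior agree. They continue to agree under a small error towards narrowness, whereas any error towards width leaves a positive gap in \eqref{gap}.

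The zero set of $\kappa$ is not completely known. For $p=1$, our results leave the range $2<s\le1+6\log2$ undecided. We have also treated only the KL criterion and compact parameter spaces; $\alpha$-divergence criteria and growing parameter spaces remain to be studied.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:local}}

When $W_x$ is integrated over a unit cube, the denominator $m_x$ cancels. Summing over cubes, and using periodicity if $\mu\in\cM$, gives $\int W_x\dd\bar\mu\le\sum_z(1+|z|)^{-p-1}$. Since $W_x\ge1$ and $(\log W_x)^2\le W_x$, the bound on $\int\E V_x^2\dd\bar\mu$ follows.

Fix $x$ with $m_x>0$, drop the subscript, and write $h=y-x$, $Z=\int e^\ell\dd\mu$ and $Z_Q=\int_Qe^\ell\dd\mu$. On $O_x$ we have $\ell\ge-CV$, and everywhere we have $\ell+c_1|h|^2/2\le C\xi^2-c_1|h|^2/4$. Hence
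\begin{equation}\label{Zbounds}
Z_Q\ge me^{-CV},\qquad\int e^{\ell+c_1|h|^2/2}\dd\mu\le Ce^{C\xi^2}mW\le me^{CV}.
\end{equation}
In particular, $|\log(Z_Q/m)|\le CV$. The law $\rho_Q=Z_Q^{-1}e^\ell\mu|_Q$ satisfies $\int e^{c_1|h|^2/2}\dd\rho_Q\le e^{CV}$, so Jensen's inequality gives $\int|h|^2\dd\rho_Q\le CV$. As $|\ell|\le C(\xi^2+|h|^2)$, we get $\int|\ell|\dd\rho_Q\le CV$. This proves (a).

Applying (a) to $Q$ and to $\R^p$, we see that $d=k(\mu)-k(\mu|_Q)$ satisfies $|d|\le CV$. By the Cauchy--Schwarz inequality, the set $\cB$ contributes at most $C\sqrt{K\bar\mu(\cB)}$ to the integral in (b). If $x\notin\cB$, then $|h|\ge r$ for $\mu$-almost every $y\in Q^c$. From \eqref{Zbounds} and $1+|\ell|\le e^{CV+c_1|h|^2/4}$,
\[
\frac1{Z_Q}\int_{Q^c}(1+|\ell|)e^\ell\dd\mu\le e^{CV-c_1r^2/4}.
\]
Since
\[
d=\frac1Z\int_{Q^c}\ell e^\ell\dd\mu-\frac{Z-Z_Q}Z\int\ell\,\dd\rho_Q-\log\frac Z{Z_Q},
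\]
we obtain $|d|\le\min\{CV,e^{CV-c_1r^2/4}\}$. Considering the cases $CV\le c_1r^2/8$ and $CV>c_1r^2/8$ separately, we find that this is at most a constant multiple of $V^2/r^2$. Integration proves (b). \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

For a fixed probability measure $\nu$, write $k[\ell]$ for the value of $k_x(\nu)$ at the function $\ell$. Along $\ell_a=\ell+a(\ell'-\ell)$, the derivative of $k[\ell_a]$ is the covariance of $\ell_a$ and $\ell'-\ell$ under the corresponding $\rho$. With supremum norms over the support, this gives
\begin{equation}\label{lip}
|k[\ell]-k[\ell']|\le\|\ell-\ell'\|\max(\|\ell\|,\|\ell'\|),\qquad0\le k[\ell]\le\|\ell\|^2 .
\end{equation}
Writing $\Delta$ as $I^{1/2}$ times a standard normal vector, we deduce that $G_R$ is finite and continuous.

(a) Let $\mu\in\cM$ have period $N$. The $N^p$ blocks in \ref{d1} have total mass $(NR)^p$, so Jensen's inequality gives $-\sum_Q\bar\mu(Q)\log\mu(Q)\le-p\log R$. By \eqref{decomp},
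\[
\Gamma\le G_R-p\log R+O(R^{-1/4}).
\]
Conversely, repeat a probability measure on $[0,R)^p$ with period $R+r$, and multiply it by $(R+r)^p$. The result belongs to $\cM$, and \ref{d2} gives
\[
\Gamma\ge G_R-p\log(R+r)-O(R^{-1/4}).
\]
The errors are locally uniform in $(I,J)$, which proves (a).

(b) Let $Y=x+\Delta$. Then $\rho(\dd y)=\phi_{\Id}(Y-y)\mu(\dd y)/u(Y)$, and $\int|Y-y|^2\rho(\dd y)=p+\sum_j\partial_j^2u(Y)/u(Y)$. Hence
\[
k_x(\mu)=-c_p-\log u(Y)-\frac{\sum_j\partial_j^2u(Y)}{2u(Y)} .
\]
When $x\sim\bar\mu$, the law of $Y$ modulo the period has density $v$ relative to the uniform law. The mean of $k_x(\mu)$ is therefore $F_S(\mu)-c_p$.

(c) By compactness, it suffices to compare the two versions of $\E k_{x_n}(\nu_n)$ along sequences with $\theta_n\to\theta$, where $\sqrt n\theta_n$, $x_n$ and the mass of $\nu_n$ lie in one block. Let $\Psi_n(\Delta)$ be the value of $k_{x_n}(\nu_n)$ at the function $h^\top\Delta-h^\top J(\theta)h/2$. By \eqref{lip}, the $\Psi_n$ are Lipschitz on bounded sets, uniformly in $n$. By \ref{a2} and \eqref{lip}, the actual value of $k_{x_n}(\nu_n)$ is $\Psi_n(\Delta_n)+o_p(1)$, and by \ref{a1} it is bounded in $L^2$. Couple $\Delta_n$ with $\Delta\sim N(0,I(\theta))$ so that $\Delta_n-\Delta\to0$ in probability. Uniform integrability then gives $\E k_{x_n}(\nu_n)-\E\Psi_n(\Delta)\to0$. The same is true in the Gaussian case with matrices $I(\theta_n)$ and $J(\theta_n)$, which proves (c). \qed

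\subsection{Some inequalities along the heat flow}

The derivative identities below are classical (see \citealp{villani}), and the comparison of the second derivatives of $\sqrt v$ and $\log v$ is also known (see \citealp{jungel}). We include the calculations for completeness.

\begin{lem}\label{lem:heat}
In the notation of the proof of Theorem \ref{thm:window}, the relations \eqref{heat1} and \eqref{heat2} hold, with an absolute constant $C$.
\end{lem}

\begin{proof}
The functions $v_\tau$ are smooth, positive and periodic, with mean one. The formula for $\cE'$ follows by integration by parts. Both $v_\tau$ and $\partial_jv_\tau$ solve the same heat equation, and the Hessian of $(a,b)\mapsto b^2/a$ is the quadratic form $2(\dd b-b\,\dd a/a)^2/a$. Hence, with $g=\log v_\tau$,
\[
\cI_j'=-\sum_lt_l\av{v_\tau(\partial_j\partial_lg)^2}\le-t_j\av{v_\tau(\partial_j^2g)^2}.
\]
Put $w=\sqrt{v_\tau}$. From $(\sqrt a-1)^2\le a\log a-a+1$ we have $\av{(w-1)^2}\le\cE$. Since $\av{v_\tau(\partial_jg)^2\partial_j^2g}=-\frac13\av{v_\tau(\partial_jg)^4}$,
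\[
\av{(\partial_j^2w)^2}=\tfrac14\av{v_\tau(\partial_j^2g)^2}-\tfrac1{48}\av{v_\tau(\partial_jg)^4}.
\]
The Cauchy--Schwarz inequality applied to $\cI_j=-4\av{(w-1)\partial_j^2w}$ now gives $\cI_j^2\le4\cE\av{v_\tau(\partial_j^2g)^2}$. This proves \eqref{heat1}.

From now on let $w=\sqrt u$. We have $v=\E u(\cdot+Z)$ with $Z\sim N(0,T)$, and $a\mapsto(\sqrt a-w)^2$ is convex. Therefore
\[
\av{\frac{(u-v)_+^2}u}\le4\av{(\sqrt v-w)^2}\le4\E\av{\{w(\cdot+Z)-w\}^2}\le4\E\av{(Z^\top\nabla w)^2}=\sum_jt_j\cI_j(0).
\]

Finally, $\log u(y)+|y|^2/2$ is convex, being the logarithm of a Laplace transform. Thus $\partial_j^2\log u\ge-1$. Fix $y$ with $a=|\partial_j\log u(y)|>0$, and consider the segment of length $a/2$ that starts at $y$, is parallel to the $j$th axis, and points in the direction in which $u$ increases. Along it, the slope of $\log u$ is at least $a/2$, and so the slope of $w$ is at least $w(y)a/4$. A function with slope at least $c$ on an interval of length $L$ has mean absolute value at least $cL/4$. The mean of $|w-1|$ over the segment is therefore at least $w(y)a^2/32$. It follows that
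\[
w\,(\partial_j\log u)^2\le32\,\mathsf M_j(w-1),
\]
where $\mathsf M_j$ is the uncentred Hardy--Littlewood maximal operator in the $j$th variable. This operator is bounded on periodic $L^2$ functions with an absolute constant. Hence $\av{u(\partial_j\log u)^4}\le C\av{(w-1)^2}\le C\cE(0)$.
\end{proof}

\end{document}
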